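# Pod-Deployability in Kubernetes with Two Schedulers is Undecidable under In-Order Binding or Split Event Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kubernetes cluster can run several schedulers. Each decides on a cached copy of the cluster, and its decisions take effect later. Giallorenzo, Mauro, and Zavattaro studied *pod-deployability*, the question of whether a pod type can ever reach a given node, under the assumption that deciding and placing form one atomic step. We keep their feasibility predicate, remove that assumption, and classify the resulting problem when bindings do not fail.

The answer depends on whether a scheduler's bindings take effect in order, and on whether its cache is fed by one event stream or several. First, with in-order binding or with two streams, the problem is undecidable for two schedulers on two fixed nodes. The proof uses topology-spread constraints that count pods with zero resource requests. Second, without such constraints, the problem is hyper-Ackermann-complete in both designs. With two streams, one node with room for three pods suffices for hardness. Third, with one stream and in-order binding, capacity-bounded instances are EXPSPACE-complete. Finally, with one stream and unordered binding, the problem is always decidable, and it is PSPACE-complete when spread constraints count no zero-request pods.

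## 1 Introduction

Kubernetes assigns *pods* to *nodes* subject to hard constraints on resources, inter-pod affinity and anti-affinity, and topology spread. Operators use these constraints to keep workloads apart, so they need to know whether a forbidden placement can ever occur. Giallorenzo, Mauro, and Zavattaro [1] formalised this question as *pod-deployability*. They proved it polynomial without affinity, PSPACE-complete for capacity-bounded instances, and PSPACE-complete with only affinity and anti-affinity.

Their semantics checks the constraints on the true cluster state and places the pod in the same step. Scheduler concurrency and caches are explicitly left out. However, a cluster may run several schedulers [2, 3], and the atomic semantics can then report that an unsafe policy is safe. Suppose that \(a\) is anti-affine to \(b\), that \(b\) is anti-affine to \(a\), and that \(g\) requires both. Starting from an empty node, no atomic run deploys \(g\). Two schedulers can place \(a\) and \(b\) before either learns of the other's decision, and then \(g\) becomes feasible.

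We determine the cost of verification once such behaviours are included. It depends on two design choices.

- **Binding order.** A decision takes effect when the pod is *bound*. A scheduler that waits for each binding, or sends its bindings through a queue, binds *in order*. A scheduler that issues them concurrently has *unordered* binding.
- **Event streams.** A cache learns of changes through ordered streams of events. It may use one stream for all pods, or several independent streams, for example one per namespace.

The default Kubernetes scheduler is closest to one stream with unordered binding. Of the four combinations, this turns out to be the only one in which pod-deployability is decidable.

**Contributions.** We prove the following classification. The last three columns concern two or more schedulers. The instance classes are defined in Section 2.1, and the PSPACE, EXPSPACE, and \(\mathbf F_{\omega^\omega}\) entries are completeness results.

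| Instances | One scheduler | One stream, unordered | One stream, in order | Two or more streams, either order |
|---|---|---|---|---|
| No affinity | P | P | P | P |
| Slot-bounded | PSPACE | PSPACE | PSPACE | \(\mathbf F_{\omega^\omega}\) |
| Capacity-bounded | PSPACE | PSPACE | EXPSPACE | \(\mathbf F_{\omega^\omega}\) |
| Count-bounded | PSPACE | PSPACE | \(\mathbf F_{\omega^\omega}\) | \(\mathbf F_{\omega^\omega}\) |
| All | decidable | decidable | undecidable | undecidable |

There are three main ingredients.

1. One scheduler can certify that another has observed no deletion of its own pods. This makes pod counts reliable and gives undecidability, even when each decision misses at most two events.
2. A lagging scheduler can act as an unbounded channel. This gives the hyper-Ackermann and EXPSPACE lower bounds on a single node.
3. Decisions can be moved in time without changing the cache on which they were made. This gives the matching algorithms.

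The PSPACE lower bounds and the polynomial test come from [1].

**Structure of the paper.** Section 2 defines the semantics, and Section 3 states the problem and its normal forms. Section 4 presents undecidability, Section 5 the other lower bounds, and Section 6 the algorithms. Section 7 discusses related work. The appendices contain the detailed proofs.

## 2 Concurrent Scheduling Made Formal

### 2.1 Configurations and Hard Constraints

We recall the model of [1]. There are finite sets of pod types, nodes, and resources. Type \(t\) has a request vector \(\mathsf{res}(t)\), and node \(n\) has a capacity vector \(C(n)\), both written in binary. A *configuration* \(\sigma\) gives the number \(\sigma(t,n)\) of pods of type \(t\) on node \(n\).

We identify a selector with the set of types it matches. Giving every type its own label makes any set expressible. A topology key partitions the nodes into domains, and the hostname key has singleton domains.

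The predicate \(\mathsf{Hard}(t,n,\sigma)\) is the conjunction of the following conditions.

- **Capacity.** The requests on \(n\) in \(\sigma\), plus \(\mathsf{res}(t)\), are at most \(C(n)\). We call this condition \(\mathsf{Fits}(t,n,\sigma)\).
- **Static constraints.** A fixed predicate allows \(t\) on \(n\). In particular, a type can be *pinned* to one node.
- **Anti-affinity.** For each anti-affinity term \((X,\tau)\) of \(t\), the \(\tau\)-domain of \(n\) contains no pod with type in \(X\).
- **Affinity.** For each affinity term \((X,\tau)\) of \(t\), that domain contains such a pod. The term is waived if \(t\in X\) and the cluster has no pod with type in \(X\).
- **Topology spread.** For each spread constraint \((X,\tau,k,\ell,E)\) of \(t\), where \(k,\ell\geq1\), we have \(n\in E\) and
\[
\mathsf{count}(n)+[t\in X]-\mathsf{gmin}\leq k .
\]
Here \(\mathsf{count}(n)\) counts the \(X\)-pods on the nodes of \(E\) in the \(\tau\)-domain of \(n\). The value \(\mathsf{gmin}\) is the least such count over the domains meeting \(E\), or \(0\) if there are fewer than \(\ell\) such domains.

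Our encodings never use the affinity waiver. A type with affinity to the empty selector is *never feasible*. An *atomic run* repeatedly deletes a pod or adds a pod \((t,n)\) for which \(\mathsf{Hard}(t,n,\sigma)\) holds. The initial configuration \(\sigma_0\) is assumed to respect the capacities.

A type is *free* if its request vector is zero. For a non-free type \(t\), let \(b_{t,n}\) be the largest number of its pods that fit on \(n\). An instance is:

- **slot-bounded** if every type requests a positive amount of one common resource whose capacities are written in unary, such as a limit on pods per node;
- **capacity-bounded** if it has no free type;
- **count-bounded** if no spread selector contains a free type.

Each class is contained in the next. Every instance without spread constraints is count-bounded.

### 2.2 Schedulers, Streams, and Caches

An instance now also assigns to every type an *owner*, the scheduler responsible for it, and a *stream*. A type is *foreign* to every scheduler other than its owner. A state has three components.

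- The *log* \(w=w_1\cdots w_m\) is a sequence of bindings \(+(t,n)\) and deletions \(-(t,n)\). We write \(\sigma_i\) for \(\sigma_0\) updated by the first \(i\) events. The true configuration is \(\sigma=\sigma_m\).
- Each scheduler has one *cursor* in \(\{0,\dots,m\}\) for each stream.
- Each scheduler \(s\) has a list \(\pi_s\) of *pending* pods, which it has decided but not bound. We write \(\pi_s(t,n)\) for the multiplicity of \((t,n)\) in this list.

A scheduler knows the events up to its cursors and remembers its own decisions. If \(c\) is the cursor of \(s\) for the stream of \(t\), the *cache* of \(s\) is
\[
\kappa_s(t,n)=
\begin{cases}
\sigma_c(t,n)+|\{i>c: w_i=+(t,n)\}|+\pi_s(t,n) & \text{if } s \text{ owns } t,\\
\sigma_c(t,n) & \text{otherwise.}
\end{cases}
\]

### 2.3 Concurrent Scheduling as a Transition System

Initially the log and the pending lists are empty, and all cursors are \(0\). There are four rules.

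- **Decide.** If \(s\) owns \(t\) and \(\mathsf{Hard}(t,n,\kappa_s)\) holds, append \((t,n)\) to \(\pi_s\).
- **Bind.** Remove from some \(\pi_s\) an entry \((t,n)\) satisfying \(\mathsf{Fits}(t,n,\sigma)\), and append \(+(t,n)\) to the log. Under *in-order* binding this must be the first entry of the list. Under *unordered* binding it may be any entry.
- **Delete.** If \(\sigma(t,n)>0\), append \(-(t,n)\) to the log.
- **Advance.** Increment a cursor that is smaller than the length of the log.

The check in Bind abstracts admission at the node, which protects capacity but does not re-evaluate inter-pod constraints. A pod that does not fit stays pending. As in [1], we omit API failures, scoring, and preemption.

We use three facts about reachable states, with \(c\) as above.

**(C1)** We have \(\kappa_s(t,n)\geq\sigma_c(t,n)\), with equality if \(t\) is foreign to \(s\).

**(C2)** If \(s\) owns \(t\), then
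\[
\kappa_s(t,n)=\sigma(t,n)+\pi_s(t,n)+|\{i>c:w_i=-(t,n)\}| .
\]
This number rises by one when \(s\) decides \((t,n)\), falls by one when the cursor passes a deletion of \((t,n)\), and is otherwise unchanged.

**(C3)** If \(t\) is not free, then \(\sigma(t,n)\), \(\pi_s(t,n)\), and \(\kappa_s(t,n)\) are at most \(b_{t,n}\).

The first two follow from the definition of the cache. For the third, Bind keeps every \(\sigma_i\) within capacity, which bounds the foreign coordinates of a cache. An owned coordinate rises only at Decide, which checks capacity on the cache. By (C2), it also bounds \(\pi_s(t,n)\).

## 3 Pod-Deployability with Several Schedulers

**Definition 1 (Pod-deployability).** Fix a binding discipline. A target \((t_\star,n_\star)\) is *deployable* if some reachable state has \(\sigma(t_\star,n_\star)\geq1\).

Every atomic run can be reproduced in every design: advance all cursors to the end of the log before each decision, and bind immediately. In two cases, concurrency makes no further target deployable.

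With one scheduler, (C2) shows that the successive values of the cache form an atomic run, up to repetitions. The cache also dominates \(\sigma\), so that run covers the target whenever \(\sigma\) does.

Without affinity, \(\mathsf{Hard}(t,n,\kappa)\) implies \(\mathsf{Hard}(t,n,\mathbf 0)\) for every configuration \(\kappa\) [1, Section 4]. A deployable target is therefore present initially or feasible on the empty cluster. In both cases an atomic run covers it.

**Proposition 2 (Exactness of the atomic model).** With one scheduler, or without affinity, deployability coincides with atomic deployability in every design. Without affinity it is decidable in polynomial time.

For the other cases we use two normal forms.

**Lemma 3 (Moving decisions).**

1. Under in-order binding, every run has the same log as a run in which each decision is immediately followed by its binding.
2. With one stream, under either discipline, every run has the same log as a run in which each decision is made with the cursor at the end of the log.

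*Proof.* An owned coordinate of a cache equals its initial value, plus the earlier decisions for that coordinate, minus its deletions up to the cursor. Thus the cache used by a decision is determined by the log, the cursors, and the earlier decisions of the same scheduler.

We can therefore move a decision, keeping its cursor values, under three conditions. The log must already reach those values, the decision must precede its binding, and the scheduler's decisions must keep their order. Cursors are nondecreasing along that order, so the required Advance steps can be placed just before each decision.

For (1), discard the decisions that are never bound, which form a suffix for each scheduler. Move every other decision to just before its binding. For (2), move every decision with cursor \(c\) to just after event \(c\), or to the start if \(c=0\). ∎

## 4 Undecidability with Topology Spread

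Spread constraints compare numbers of pods. In the atomic model these numbers are unreliable, because any pod can be deleted at any time. We first show that runs without deletions can simulate counter machines. We then use a second scheduler to keep deletions out of the first scheduler's cache.

**Two-counter machines.** A machine has an initial state \(q_0\), two counters that start at zero, and finitely many instructions \(e=(q,\mathit{op},q')\). An operation increments a counter, decrements a positive counter, or checks that a counter is zero. It is undecidable whether a designated instruction \(e_\star\) can be executed [4].

**Encoding.** We use two nodes \(n_L,n_R\), the empty initial configuration, and only free types. The types \(O_L\) and \(L_e\), for each instruction \(e\), are pinned to \(n_L\). The types \(O_R\) and \(R_e\) are pinned to \(n_R\). Call this set of types \(T\). The constraints below use the hostname key.

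Each *offset* type \(O_L,O_R\) is anti-affine to itself. Every other type has affinity to the offset of its node.

Write \(\#X\) for the number of pods with type in \(X\). Let \(t\) be a non-offset type whose node has offset \(O\). Let \(X\) be a set of non-offset types of that node, and \(Y\) a set of types of the other node. The *guard* \(\langle X\leq Y\rangle\) on \(t\) is the spread constraint with selector \(X\cup Y\cup\{O\}\), with \(k=\ell=1\), and with both nodes eligible. It enforces
\[
\#X+[t\in X]\leq\#Y .
\]

For a state \(q\) and a counter \(c\), define
\[
\begin{aligned}
\mathit{Out}_q&=\{R_e: e\text{ leaves }q\}, &
\mathit{In}_q&=\{L_e:e\text{ enters }q\},\\
\mathit{Dec}_c&=\{R_e:e\text{ decrements }c\}, &
\mathit{Inc}_c&=\{L_e:e\text{ increments }c\},
\end{aligned}
\]
and add \(O_L\) to \(\mathit{In}_{q_0}\). The guards are as follows.

- If \(e\) leaves \(q\), then \(R_e\) has \(\langle \mathit{Out}_q\leq \mathit{In}_q\rangle\).
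- Every \(L_e\) has \(\langle\{L_e\}\leq\{R_e\}\rangle\).
- If \(e\) decrements \(c\), then \(R_e\) also has \(\langle \mathit{Dec}_c\leq \mathit{Inc}_c\rangle\).
- If \(e\) checks that \(c\) is zero, then \(L_e\) also has \(\langle \mathit{Inc}_c\leq \mathit{Dec}_c\rangle\).

In the absence of deletions, placing \(R_e\) and then \(L_e\) executes \(e\).

**Hiding deletions.** Scheduler \(\mathsf B\) owns \(T\). We add a never-feasible *tag* type \(K\), owned by scheduler \(\mathsf A\), and start with one \(K\)-pod. Every type in \(T\) gets affinity to \(K\). All added types are free and pass the static constraints on both nodes. All added terms use a key whose single domain contains both nodes.

The aim is to force the simulation to start *after* the tag has been deleted. Scheduler \(\mathsf B\) can work only while it still sees the tag. Since its stream is ordered, it cannot yet see any later deletion.

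*With two streams*, add a type \(P\), owned by \(\mathsf A\) and anti-affine to \(K\). Put \(T\cup\{K\}\) in the first stream and \(P\) in the second. Give every type in \(T\) affinity to \(P\). The target is \((L_{e_\star},n_L)\).

*With one stream and in-order binding*, \(\mathsf B\) cannot see both \(K\) and \(P\), so \(\mathsf A\) checks the timing afterwards. Instead of the preceding additions, we add three types.

- A marker \(M\), owned by \(\mathsf B\), is anti-affine to all of \(T\).
- A probe \(P\), owned by \(\mathsf A\), is anti-affine to \(K\) and \(M\).
- A goal \(G\), owned by \(\mathsf A\), has one affinity term for each of \(P\), \(M\), and \(L_{e_\star}\).

The target is \((G,n_L)\).

Say that a decision *misses* an event if the event is already in the log, lies beyond the relevant cursor, and is not a binding of the deciding scheduler. Appendix A proves the following.

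**Theorem 4 (Undecidability).** Pod-deployability is undecidable for two schedulers on two nodes in each of these designs:

1. one stream and in-order binding;
2. two streams and either binding discipline.

The instances use zero requests, pinning, affinity, anti-affinity, and topology spread. The problem stays undecidable if each decision is allowed to miss at most two events.

## 5 Hyper-Ackermann Hardness with Affinity and Anti-Affinity

We now remove spread constraints. The remaining source of complexity is the order of the events that a scheduler has yet to see.

**Lossy channel systems.** A lossy channel system is a finite automaton with FIFO channels that may lose messages at any time. Its transitions send a letter (\(!a\)) or receive one (\(?a\)). The reachability problem asks whether a state \(q_f\) can be reached from \(q_0\) with initially empty channels. It is decidable [5] and complete for the hyper-Ackermann class \(\mathbf F_{\omega^\omega}\), with hardness already for one channel [6, 7, 8]. This class is closed under multiply-recursive reductions, and its hard problems have no multiply-recursive algorithm [8].

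With one channel, a path of the automaton is executable exactly when it has a *matching*. This is a strictly increasing, letter-preserving map \(h\) from its receives to its sends, such that send \(h(i)\) precedes receive \(i\).

We first replace every \(!a\) by \(!a\,!\sharp\) and every \(?a\) by \(?a\,?\sharp\), where \(\sharp\) is a new letter. This preserves reachability of \(q_f\) and at most doubles the channel length needed. Consecutive receives on a path now have different letters.

**Encoding.** Build a graph whose *locations* are the automaton states and some fresh intermediate locations.

- A send \((p,!a,q)\) becomes \(p\to z'\to z\to q\). We say that \(z\) *shows* \(a\).
- A receive \((p,?a,q)\) becomes \(p\to y\to q\).
- One *final edge* leads from \(q_f\) to a fresh location.

This graph has no self-loop.

The cluster has one node. Scheduler \(\mathsf A\) owns one *control type* for each edge \(p\to q\). This type is *located* at \(q\). It has affinity to the set of control types located at \(p\), and anti-affinity to all other control types. The initial configuration has one pod of an additional, never-feasible control type located at \(q_0\). The target is the type of the final edge.

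Scheduler \(\mathsf B\) owns a type \(\mathit{Echo}_a\) for each letter \(a\). It has affinity to the set of control types whose location shows \(a\). The first edge of a receive \(?a\) gets anti-affinity to all echoes, and its second edge gets affinity to \(\mathit{Echo}_a\).

Scheduler \(\mathsf A\) sends a letter by passing through a location that shows it. Scheduler \(\mathsf B\) reaches that point of the log later and reports the letter with an echo. Skipping part of the log loses messages.

We use three versions of this instance.

- \(I_1\) has one stream, in-order binding, and only free types.
- \(I_1(W)\), for \(W\geq1\), is \(I_1\) with unit requests and capacity \(W+2\).
- \(I_2\) has unit requests and capacity \(3\). Control types use one stream and echoes use another. Every echo is anti-affine to all echoes. Either binding discipline is allowed.

Appendix B shows that \(I_1\) and \(I_2\) encode reachability exactly. The instance \(I_1(W)\) is sound, and it reproduces all executions with channel length at most \(W\). Since \(W\) is written in binary, this suffices to simulate exponential space.

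**Theorem 5 (Lower bounds).** For two schedulers, one node, and no spread constraints, pod-deployability is:

1. \(\mathbf F_{\omega^\omega}\)-hard with one stream, in-order binding, and zero requests;
2. EXPSPACE-hard with one stream, in-order binding, unit requests, and one capacity written in binary;
3. \(\mathbf F_{\omega^\omega}\)-hard with two streams, either binding discipline, unit requests, and capacity \(3\).

## 6 Matching Upper Bounds

The algorithms allow any number of schedulers.

**One stream.** By Lemma 3(2), we may assume that every decision uses an up-to-date cursor. The cache of \(s\) is then \(\sigma+\pi_s\), and the log can be forgotten. We call the resulting system on \(\sigma\) and the pending lists the *pending system*.

In a capacity-bounded instance, (C3) bounds each list by \(\sum_{t,n}b_{t,n}\). A state therefore takes exponential space, and polynomial space if the instance is slot-bounded. Nondeterministic search and Savitch's theorem [9] give EXPSPACE and PSPACE algorithms, respectively.

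With unordered binding, each list can be replaced by a vector of multiplicities. Surplus free pods can always be bound and deleted. This monotonicity gives decidability for all instances.

**Any number of streams.** Here we store in a queue the snapshots that a scheduler will use later. Losing a snapshot creates no new behaviour. In a count-bounded instance only finitely many snapshots need to be distinguished, so these queues are lossy channels. With one stream and unordered binding the queues are unnecessary, and polynomial space suffices. Appendix C gives the details.

**Theorem 6 (Upper bounds).** Pod-deployability is:

1. in \(\mathbf F_{\omega^\omega}\) for count-bounded instances, in every design;
2. in EXPSPACE for capacity-bounded instances with one stream, and in PSPACE for slot-bounded instances with one stream;
3. in PSPACE for count-bounded instances with one stream and unordered binding;
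4. decidable for all instances with one stream and unordered binding.

Atomic deployability is PSPACE-hard for one node and unit requests [1, Section 6]. The capacity in that reduction can be taken to be at most the number of types, so its instances are slot-bounded. This fact, Proposition 2, and Theorems 4–6 establish every entry of the table in Section 1.

## 7 Related Work and Conclusion

The closest work is [1], from which we take the problem, the feasibility predicate, and the use of control pods to represent an automaton. Turin et al. [10] model the resource consumption of Kubernetes deployments. Omega [3] studies the performance of parallel schedulers that work on copies of a shared state. Kivi [11] model-checks interacting Kubernetes controllers on reduced topologies. Sieve [12] tests controllers against stale views, and Anvil [13] verifies controller implementations. To our knowledge, none of these works classifies the complexity of placement with concurrent schedulers.

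Our techniques owe much to the verification of weak memory models. The example in the introduction is the familiar store-buffering pattern. Atig et al. [14] related reachability under total store order to lossy channels in both directions. Abdulla et al. [15] showed that delayed writes can be exchanged for stale reads. Lemma 3 and our channel encodings adapt these ideas.

The classification here differs from the one for total store order. A scheduler has no private control state, and it learns of the removal of its own pods only through a stream. With one stream, capacity therefore limits how much it can do while lagging, which explains the EXPSPACE entry. Unbounded pod counts, protected by the tag construction, lead to undecidability.

Lemma 14 uses the technique of computing a budget and checking it afterwards, as in Schnoebelen [16]. Theorem 6(4) uses the standard decidability argument for lossy counter machines [17].

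**Conclusion.** The atomic model is exact for one scheduler and can miss placements for two. With one event stream and unordered binding, the PSPACE bounds of [1] survive concurrency. Every in-order run is also an unordered run, so this algorithm gives a sound safety check for single-stream in-order schedulers too. Exact verification of in-order or multi-stream schedulers is undecidable in general.

These results concern the predicate of [1], which checks only the incoming pod's anti-affinity terms, and they assume that bindings do not fail. We leave open how the classification changes if resident pods' anti-affinity terms are also enforced, or if a scheduler can abandon a pending pod.

## A The Encoding of Two-Counter Machines

This appendix proves Theorem 4. A *clean run* is an atomic run without deletions that starts from the empty configuration and uses the types \(T\) with their constraints before the tag is added.

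**Lemma 7 (Guards).** In a clean run, once the relevant offset is present, the guard \(\langle X\leq Y\rangle\) on \(t\) holds exactly when \(\#X+[t\in X]\leq\#Y\).

*Proof.* The offset is anti-affine to itself, so it has exactly one pod. The two domain counts are \(\#X+1\) and \(\#Y\). The spread condition is therefore
\[
\#X+1+[t\in X]-\min(\#X+1,\#Y)\leq1 .
\]
If \(\#X+1\leq\#Y\), both this condition and the claimed inequality hold. Otherwise they are the same inequality. ∎

**Lemma 8 (Clean runs simulate the machine).** Some clean run places \(L_{e_\star}\) if and only if the machine can execute \(e_\star\).

*Proof.* Define
\[
\mathsf{tok}(q)=\#\mathit{In}_q-\#\mathit{Out}_q,\qquad
\mathsf{tok}(e)=\#\{R_e\}-\#\{L_e\},\qquad
\mathsf{val}(c)=\#\mathit{Inc}_c-\#\mathit{Dec}_c .
\]
By Lemma 7, the guards keep these numbers nonnegative. The sum of all \(\mathsf{tok}\) values is \(\#\{O_L\}\leq1\). Thus placing \(O_L\) creates a single token at \(q_0\), and no instruction pod can be placed earlier.

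Let \(e=(q,\mathit{op},q')\). Placing \(R_e\) requires the token at \(q\) and moves it to \(e\). Placing \(L_e\) requires it at \(e\) and moves it to \(q'\). Instruction pods therefore occur in pairs \(R_eL_e\) along a path of the machine, possibly followed by one unpaired pod.

An increment pair raises \(\mathsf{val}(c)\). A decrement pair requires \(\mathsf{val}(c)\geq1\) and lowers it. A zero-test pair requires \(\mathsf{val}(c)=0\). Hence the completed pairs form a machine execution.

Conversely, a machine execution \(e_1e_2\cdots\) gives the clean run \(O_L,O_R,R_{e_1},L_{e_1},R_{e_2},L_{e_2},\dots\) ∎

In the next two proofs, \(d\) is the log position at which the tag is deleted. The tag is never feasible, so \(\sigma_i\) contains it exactly when \(i<d\). The original constraints of \(T\) do not depend on the added types.

**Lemma 9 (Two streams).** Under either binding discipline, the target of the two-stream instance is deployable if and only if some clean run places \(L_{e_\star}\).

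*Proof.* Suppose such a clean run exists. Delete \(K\), and let \(\mathsf A\) advance, decide \(P\), and bind it. Let \(\mathsf B\) advance on the second stream only. Its cache contains both \(K\) and \(P\), so it can reproduce the clean run, binding each pod immediately. Its decisions miss only the deletion of \(K\).

Conversely, consider a run that deploys the target. By (C1), \(P\) can be decided only after \(K\) has been deleted. Every decision of a type in \(T\) sees a bound \(P\)-pod, so it also occurs after event \(d\). All deletions of \(T\)-pods thus have positions greater than \(d\).

Every such decision also sees \(K\), so its cursor on the first stream is less than \(d\). That cursor has passed no deletion of a \(T\)-pod. By (C2), the \(T\)-part of the cache consists exactly of \(\mathsf B\)'s earlier decisions. These decisions therefore form a clean run, and one of them places \(L_{e_\star}\). ∎

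**Lemma 10 (One stream).** Under in-order binding, the target of the one-stream instance is deployable if and only if some clean run places \(L_{e_\star}\).

*Proof.* Suppose such a clean run exists. Delete \(K\), and let \(\mathsf A\) advance, decide \(P\), and bind it. Keeping its cursor at \(0\), let \(\mathsf B\) decide and bind \(M\), followed by the pods of the clean run. Its decisions miss only the deletion of \(K\) and the binding of \(P\). Finally, let \(\mathsf A\) advance to the end of the log and place \(G\).

Conversely, consider a run that deploys \(G\). By Lemma 3(1), assume that every decision is bound immediately. Suppose \(G\) is decided with cursor \(v\). The cache then contains \(P\), which \(\mathsf A\) decided earlier with a cursor \(u\leq v\).

By (C1), \(\sigma_u\) contains neither \(K\) nor \(M\), whereas \(\sigma_v\) contains \(M\) and \(L_{e_\star}\). Hence a marker is bound at some position \(j\) with
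\[
d\leq u<j\leq v .
\]
When this marker is decided, just before event \(j\), the cache of \(\mathsf B\) contains no \(T\)-pod. By (C2), \(\sigma_j\) contains no \(T\)-pod, and no deletion of a \(T\)-pod lies between \(\mathsf B\)'s cursor and position \(j\).

Every later decision of a type in \(T\) sees \(K\), so its cursor is less than \(d\), and hence less than \(j\). Since deciding the marker, \(\mathsf B\) has therefore passed no deletion of a \(T\)-pod. By (C2), the \(T\)-part of its cache consists exactly of the \(T\)-pods decided since the marker.

These decisions form a clean run. The run places \(L_{e_\star}\), because that type is absent from \(\sigma_j\) and present in \(\sigma_v\). ∎

Both encodings are computable, so Lemmas 8–10 prove undecidability. In the witnessing runs, each decision misses at most two events. This proves the last assertion of Theorem 4.

## B The Encoding of Lossy Channel Systems

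This appendix proves Theorem 5. The first two lemmas apply to all three versions of the encoding.

The *current location* of \(\mathsf A\) is the location of the control pod that was most recently the only control pod in its cache.

**Lemma 11 (Control discipline).** The control pods in \(\mathsf A\)'s cache always consist of one of the following:

- no pod;
- one pod at the current location;
- that pod and one pod of an edge leaving the current location.

A control pod can be decided only in the second case, and only for an edge leaving the current location.

*Proof.* The second case holds initially. Deciding the type of an edge \(p\to q\) requires at least one control pod, with all control pods located at \(p\). This excludes the first case. It also excludes the third, because the graph has no self-loop. A decision thus leads from the second case to the third. By (C2), the only other change is the removal of one pod, which leads to the first or second case. ∎

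When the older of two control pods leaves the cache, we say that the edge of the newer one is *taken*. The taken edges form a path from \(q_0\). The pod of each taken edge is decided after the previous edge has been taken.

**Lemma 12 (Soundness).** If the target is deployable, the channel system can reach \(q_f\).

*Proof.* Cut the run at the first decision of the target type. The current location is then \(q_f\), so the taken edges spell an automaton path from \(q_0\) to \(q_f\). Let \(a_1,a_2,\dots\) be its sent letters and \(a'_1,a'_2,\dots\) its received letters. We construct a matching.

For a log position \(r\geq1\), let \(\nu(r)\) be the number of sends whose first edge has been taken when event \(r\) is appended. Put \(\nu(0)=0\). The function \(\nu\) is nondecreasing.

Suppose that \(\sigma_r\) contains a pod at a location \(z\) showing \(a\). Then \(r\geq1\), and by (C2) the pod is in \(\mathsf A\)'s cache when event \(r\) is appended. By Lemma 11, the current location is \(z\) or its only predecessor \(z'\). Therefore
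\[
\nu(r)\geq1\quad\text{and}\quad a_{\nu(r)}=a. \tag{1}
\]

For receive \(i\), let \(u_i\) and \(v_i\) be \(\mathsf A\)'s cursors on the stream of the echoes when the pods of its two taken edges were decided. We have \(u_i\leq v_i\leq u_{i+1}\). By (C1), \(\sigma_{u_i}\) contains no echo and \(\sigma_{v_i}\) contains \(\mathit{Echo}_{a'_i}\). Such an echo is therefore bound at a position \(j_i\) with \(u_i<j_i\leq v_i\). In particular, \(j_1<j_2<\cdots\).

Echoes are bound in the order in which they are decided. In \(I_1\) and \(I_1(W)\), this is the binding discipline. In \(I_2\), anti-affinity prevents an echo from being decided while another is pending.

Let \(r_i\) be \(\mathsf B\)'s cursor on the stream of the control types when it decided the echo bound at \(j_i\). Then \(r_1\leq r_2\leq\cdots\) and \(r_i<j_i\). By (C1), \(\sigma_{r_i}\) contains a pod whose location shows \(a'_i\).

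Put \(h(i)=\nu(r_i)\). This map is nondecreasing, and (1) gives \(a_{h(i)}=a'_i\). Consecutive received letters differ, so \(h\) is strictly increasing.

Finally, the first edge of send \(h(i)\) has been taken when event \(r_i\) is appended. Since \(r_i<v_i\), this is before the second pod of receive \(i\) is decided. The send thus precedes the receive on the path, and \(h\) is a matching. ∎

**Lemma 13 (Completeness).** If the channel system reaches \(q_f\), the target is deployable in \(I_1\) and \(I_2\). If it does so with channel length at most \(W\), the target is also deployable in \(I_1(W)\).

*Proof.* Follow an execution with matching \(h\), binding every pod immediately. To traverse an edge, advance all of \(\mathsf A\)'s cursors to the end of the log, place the pod of the edge, and delete the previous control pod.

For send \(i\), traverse its three edges. Let \(s_i\) be the position at which the pod located at \(z\) is bound. The configuration \(\sigma_{s_i}\) has two control pods and no echo.

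For receive \(i\), traverse its first edge. Advance \(\mathsf B\)'s cursor on the stream of the control types to \(s_{h(i)}\), which is possible because \(h\) is increasing. In \(I_2\), also advance its other cursor to the end of the log, so that its cache has no echo. Now \(\mathsf B\) places the required echo. Traverse the second edge and delete the echo. On reaching \(q_f\), traverse the final edge.

It remains to check capacity. The true configuration never has more than three pods, and \(\mathsf A\) always decides on the true configuration. In \(I_2\), the cache of \(\mathsf B\) has three pods just after each of its decisions.

In \(I_1(W)\), just after the decision for receive \(i\), that cache has two control pods. It also has one echo for each receive after send \(h(i)\), up to and including receive \(i\). All these receives consume messages that were in the channel just after send \(h(i)\). There are at most \(W\) of them, so capacity \(W+2\) suffices. ∎

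The encodings take polynomial time. Lemmas 12 and 13 therefore prove parts (1) and (3) of Theorem 5. For part (2), we reduce from the EXPSPACE-complete problem of whether a deterministic Turing machine accepts the empty input within \(2^m\) cells, with \(m\) in unary.

**Lemma 14 (Exponential space on a lossy channel).** From such a machine one can construct a one-channel system in polynomial time, with the following properties. If the machine accepts within \(2^m\) cells, then \(q_f\) is reachable with channel length at most \(2^m+1\). Otherwise \(q_f\) is unreachable.

*Proof.* The channel holds tape letters followed by an end marker. A *pass* receives the letters up to the marker, sends their replacements, and then sends a new marker. If the marker is lost, the pass never ends. After sending one blank and a marker, the system runs three phases.

1. It performs \(m\) passes that send two blanks for each blank received.
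2. It marks the first cell with the head and the initial state, and then simulates one machine step per pass until the machine accepts. A buffer of two letters in the finite control suffices. Each pass sends as many letters as it receives, and it blocks if the head leaves the tape.
3. It performs \(m\) passes that send one blank for every two letters received. It then enters \(q_f\) by receiving a blank.

The first phase produces at most \(2^m\) tape letters, and the second never increases their number. The third succeeds only if its first pass receives at least \(2^m\) letters. In a successful execution, the second phase thus starts with exactly \(2^m\) blanks and loses no letter, so its simulation is faithful.

Conversely, an accepting computation gives a lossless execution within the stated channel length. ∎

Insert the letters \(\sharp\) into this system and construct \(I_1(W)\) with \(W=2(2^m+1)\). The capacity has \(O(m)\) bits. Lemmas 12–14 prove Theorem 5(2).

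## C Proofs of the Upper Bounds

Theorem 6(2) was proved in Section 6. We prove the other three parts here.

**The snapshot machine.** Fix a count-bounded instance. Let \(\alpha(\sigma)\) be \(\sigma\) with each coordinate of a free type capped at \(1\), and put \(b_{t,n}=1\) for free types. Capacity and spread constraints ignore free types, while affinity and anti-affinity inspect only presence. Hence \(\mathsf{Hard}\) and \(\mathsf{Fits}\) depend only on the \(\alpha\)-image of their configuration argument.

Write \(x\oplus(t,n)=\alpha(x+(t,n))\). Then \(\alpha(x)\oplus(t,n)=\alpha(x+(t,n))\).

A state of the machine has three components.

- A configuration \(x\leq b\), initially \(\alpha(\sigma_0)\).
- A vector \(p\) of pending pods, initially zero. Its non-free coordinates range over \(\{0,\dots,b_{t,n}\}\), and its free coordinates over \(\{0,1,\infty\}\).
- For each scheduler and stream, an initially empty queue of *snapshots*. A snapshot is a configuration bounded by \(b\) and restricted to the types of that stream.

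The machine has five rules. A rule is disabled if it would violate these bounds.

- **Save.** Append the appropriate restriction of \(x\) to a queue.
- **Drop.** Remove any snapshot from a queue.
- **Decide \((t,n)\).** Remove the first snapshot from every queue of the owner of \(t\). Let \(y\) be their sum plus the owner's part of \(p\), reading \(\infty\) as \(1\). Require \(\mathsf{Hard}(t,n,y)\) and increment \(p(t,n)\). On free coordinates, incrementing \(1\) or \(\infty\) gives \(\infty\).
- **Bind \((t,n)\).** Require \(p(t,n)\neq0\) and \(\mathsf{Fits}(t,n,x)\). Decrement \(p(t,n)\), where decrementing \(\infty\) gives either \(\infty\) or \(0\). Apply \(\oplus(t,n)\) to \(x\) and to every snapshot in the owner's queue for the stream of \(t\).
- **Delete.** Decrement a positive coordinate of \(x\).

For in-order binding, we require each Decide to be followed immediately by its Bind. The value \(\infty\) then never occurs.

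**Lemma 15 (Exactness of snapshots).** The target of a count-bounded instance is deployable if and only if the snapshot machine reaches a state with \(x(t_\star,n_\star)\geq1\).

*Proof.* In both directions we maintain \(x=\alpha(\sigma)\). On non-free coordinates, \(p\) equals the number of pending pods. On free coordinates, the values \(0\) and \(1\) are exact, and \(\infty\) represents a positive number.

Consider a concurrent run, normalised by Lemma 3(1) in the in-order case. For each decision and each stream, save a snapshot just after the event indicated by the decision's cursor, or at the start if that cursor is \(0\). Cursors are nondecreasing, so the snapshots are consumed in queue order.

By the time a snapshot is consumed, it has received exactly the later bindings of its scheduler in its stream. Thus \(\alpha(y)=\alpha(\kappa_s)\), and the machine can make the decision. Snapshots only grow and each is eventually consumed, so (C3) shows that they stay within the bounds.

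Copy every binding, choosing to decrement \(\infty\) to \(0\) exactly when the last pending copy is bound. Copy a deletion when it changes \(\alpha(\sigma)\). This gives the required machine run.

Conversely, take a machine run of length \(m\). We build a concurrent run and attach to each saved snapshot the length of the log at that time. Drop needs no concurrent step.

At a Decide, advance the owner's cursors to the positions attached to the consumed snapshots. Queue order makes this possible. Again \(\alpha(\kappa_s)=\alpha(y)\), so the decision is legal. If the new value of \(p(t,n)\) is \(\infty\), repeat the decision \(m\) more times. The type is free and a copy was already pending on \(n\), so these decisions all use the same \(\alpha(\kappa_s)\) and remain legal.

At a Bind that changes \(\infty\) to \(0\), bind all pending copies, since free pods always fit. At any other Bind, bind one copy. The repeated decisions ensure that a copy remains whenever the value stays \(\infty\). At a Delete, delete one pod if the type is not free, and all its pods on that node otherwise. These steps maintain the invariant. ∎

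*Proof of Theorem 6(1).* We turn the snapshot machine into a lossy channel system. Its finite control stores \((x,p)\), its channels hold the queues, and message loss implements Drop. A Decide reads one snapshot per stream into the control.

To update a queue during Bind, the system sends a marker. It then receives, updates, and resends snapshots until it receives the marker. Losing a snapshot during this procedure amounts to an earlier Drop. Losing the marker prevents the procedure from ending. The target is tested only between completed rules.

The control and the alphabet have exponential size. This is an exponential-time reduction to lossy channel reachability, so the problem is in \(\mathbf F_{\omega^\omega}\). ∎

*Proof of Theorem 6(3).* By Lemma 3(2) and the proof of Lemma 15, it suffices to consider machine runs in which each Save immediately precedes the Decide that consumes it. Such a run stores \(x\), \(p\), and at most one snapshot. In binary, these take polynomial space. Savitch's theorem gives a PSPACE algorithm. ∎

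*Proof of Theorem 6(4).* Under unordered binding, a state of the pending system is a pair \((\sigma,\pi)\) of vectors. A scheduler decides on \(\sigma\) plus its own part of \(\pi\).

Let \(\mathcal X\) be the set of pairs in which \(\sigma\) respects the capacities and \(\sigma+\pi\leq b\) on non-free coordinates. This set contains the initial state and is closed under transitions. Order it by equality on non-free coordinates and by \(\leq\) on free coordinates. The former take finitely many values, so Dickson's lemma shows that every upward-closed subset of \(\mathcal X\) has a finite basis.

Every state can reach every smaller state, by binding its surplus pending free pods and deleting its surplus running ones. Hence the set \(U\) of states from which the target can be covered is upward closed.

Run two searches in parallel. The first enumerates runs and looks for one that covers the target. The second enumerates finite sets \(F\subseteq\mathcal X\) and checks whether the upward closure of \(F\):

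- contains every state that covers the target;
- is closed under predecessors in \(\mathcal X\);
- excludes the initial state.

These checks are decidable, because the order, \(\mathsf{Hard}\), and the transition relation are definable in Presburger arithmetic. A set that passes them proves that the target is not deployable. If the target is not deployable, a finite basis of \(U\) passes them. Exactly one search therefore terminates, and it gives the correct answer. ∎
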